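# Learning to Bid in FCR Markets with Indivisible Offers: The Block Size Sets the Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Potfer, Wan and Gruet (2026) reduce bidding in the European Frequency Containment Reserve (FCR) market to a uniform-price auction and derive Best-of-Both-Worlds regret bounds. In their model every offer is divisible, whereas the market also admits indivisible blocks. We study how far their guarantees extend, in a single price zone cleared at least offered cost. Let there be $M$ admissible prices, let competitors use blocks of at most $q\ge3$ units, and let the bidder own at most $K$ units. For fine grids and long horizons $T$, the minimax regret under bandit feedback is of order $\sqrt{M^{\min(K,q)}T}$. For a small gap $\Delta$, the worst-case asymptotic stochastic regret is of order $M^{\min(K,q)}\log T/\Delta$. Both rates are tight up to factors depending only on $K$ and $q$, and a factor $\log M$. Publishing the accepted offers lowers the exponent $\min(K,q)$ by at most one. Publishing all offers priced at or below the clearing price allows $\sqrt T$ regret with a constant polynomial in $K$ and $M$, for every block size.

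## 1 Introduction

European grid operators buy Frequency Containment Reserve in daily auctions. A flexibility provider does not see competing offers when it bids, but it can learn from past outcomes. Potfer, Wan and Gruet (2026) showed that a provider located in one country effectively faces a uniform-price auction. With $K$ units and $M$ prices, its utility is then linear in $O(KM)$ binary features of its bid. From this they derive regret bounds of order $\sqrt T$ against adversarial competitors and $\log T$ against stochastic ones.

Their model leaves out one feature of the FCR rules (FCR TSOs, 2018): an offer of up to 25 MW may be declared *indivisible*. Such a block can be rejected although its price is below the clearing price, which is called *paradoxical rejection*. Divisible offers cannot be rejected in this way.

Blocks are small compared with total demand, so one might expect them to matter little for learning. We show that, in the worst case, the largest block size becomes the exponent of $M$ in both guarantees. This holds even though the learner itself submits only divisible offers.

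### 1.1 Literature review

Brânzei et al. (2023) and Potfer et al. (2024) study repeated uniform-price auctions with divisible offers, and Potfer and Perchet (2025) treat the stochastic case. When the accepted offers are published, Potfer et al. (2024) obtain regret $\tilde O(K^{5/2}\sqrt T)$, with no dependence on a price grid. The clearing of electricity markets with blocks is well studied (e.g. Martin, Müller and Pokutta, 2014), but we know of no regret bounds for bidding against blocks.

The closest lower bound is due to Bacchiocchi et al. (2026). They prove $\Omega(\min\{\sqrt{M^dT},T^{2/3}\})$ for posting prices to $d$ agents, each with $M$ possible values. Following Kleinberg and Leighton (2003), they start from an instance in which many actions are equally good. They then perturb the corners of one cell with alternating signs, and we use the same perturbation. Their learner observes one bit and earns something only if every agent accepts. Ours observes its allocation and the price, and earns something at every positive allocation, so a different base instance is needed.

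We also use the change-of-measure arguments of Lai and Robbins (1985) and Auer et al. (2002), and the classical device of a hidden parity (Kearns, 1998). Our upper bounds rely on Dann, Wei and Zimmert (2023), and on weighting by observation probabilities as in Alon et al. (2017).

### 1.2 Our Contributions

We make three contributions, all for a single price zone.

1. **A reduction.** With blocks, the market is no longer equivalent to a uniform-price auction. We show that the utility is still a sum of functions of $q$ consecutive bids (Theorem 1). This gives a Best-of-Both-Worlds algorithm (Theorem 2).
2. **Lower bounds.** For $q\ge3$ and fine grids, the exponent $\min(K,q)$ is optimal under bandit feedback in both worlds (Theorem 3). If the block size is unrestricted, no bound of the form $\mathrm{poly}(K,M)\,T^{1-\epsilon}$ is possible, even when accepted offers are published (Theorem 4). The main idea is a market in which a bid acts as a stopping time for a martingale.
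3. **A publication rule.** If all offers priced at or below the clearing price are disclosed, the regret is at most $13nK^2\sqrt{T\log M}$. Here $n\le M$ bounds the number of distinct competing prices in an auction (Theorem 5).

Section 2 describes the market and the reduction. Section 3 states the learning results, and Section 4 concludes. Complete proofs are in the appendix.

## 2 FCR Market Modelling with Indivisible Offers

We consider one price zone, that is, a market whose transmission limits do not bind. The demand is a public integer $D\ge1$. Prices per unit lie in $\mathcal B=\{1/M,2/M,\dots,1\}$, with $M\ge2$.

**Bidding.** The learner, called the *principal*, owns $K$ divisible units. Its bid $\mathbf b$ belongs to
$$B=\{\mathbf b\in\mathcal B^K:b_1\le\dots\le b_K\}.$$
We set $b_0=0$ and $b_{K+1}=\infty$. The competitors submit a *book* $\omega$, a finite list of priced offers of total size at least $D$. Each of these offers is either a divisible unit, of size 1, or a block with a size in $\{2,\dots,q\}$. Throughout, $q\ge2$.

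### 2.1 Clearing the market

The *merit order* sorts all offers by price. At equal prices, the principal's units come first, in index order, and the other offers follow in list order. We write $|A|$ for the total size, or volume, of a set of offers $A$.

A selection $A$ is *admissible* if $|A|\ge D$ and $A$ contains every divisible unit that precedes one of its members. Its *cost* is the sum of size times price over its members. Its *price* is the highest price of a member.

The market accepts an admissible selection of least cost. Ties go to the selection with more units of the principal, then to the lower price, and then follow any fixed rule. Without blocks, this is the uniform-price auction.

### 2.2 Utility of the principal

The principal has known marginal costs $0\le c_1\le\dots\le c_K\le1$. If the accepted selection has price $p$ and contains $x$ of its units, it earns
$$u(\mathbf b,\omega)=\sum_{k=1}^x(p-c_k)\in[-K,K].$$

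### 2.3 Reduction to windows of consecutive bids

One block is enough to break the equivalence with a uniform-price auction. Take $D=2$ and $K=1$, with a block of size 2 at price $0.5$ and a divisible unit at price $0.6$. The bid $0.4$ is accepted, and the price is $0.6$. The bid $0.55$ is rejected, and the price is $0.5$. Raising the bid has lowered the price, which cannot happen in a uniform-price auction.

The following weaker structure survives.

**Theorem 1.** *For every book $\omega$ there are functions $f_1,\dots,f_K$ such that, for all $\mathbf b\in B$,*
$$u(\mathbf b,\omega)=\sum_{k=1}^Kf_k\big(b_k,\dots,b_{\min(k+q-1,K)}\big).$$

*Proof sketch.* Follow the merit order until an offer does not fit. At most $q-1$ units of demand remain. The outcome therefore depends only on where this offer falls among the principal's bids, and on the next $q-1$ of them. The full proof is in Appendix A.1.

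## 3 Online Learning

### 3.1 Setting and Notations

In each round $t\le T$, the principal submits $\mathbf b^t$ against a book $\omega^t$.

**Feedback.** We compare three models, in increasing order of information.

- *Bandit:* the principal observes $(x,p)$.
- *Accepted offers:* it also observes the accepted offers.
- *In the money:* it observes $(x,p)$ and the ordered list of all competing offers priced at most $p$, including paradoxically rejected blocks.

**Opposing bids.** The books are either an arbitrary fixed sequence (adversarial) or i.i.d. (stochastic). A stochastic instance *has gap* $\Delta$ if its optimal bid is unique and exceeds the second best by $\Delta$ in expected utility.

**Regret.** In both cases we use
$$R_T=\max_{\mathbf b\in B}\mathbb E\sum_{t=1}^T\big(u(\mathbf b,\omega^t)-u(\mathbf b^t,\omega^t)\big).$$
An algorithm is *consistent* if $R_T=o(T^a)$ for every $a>0$ on every stochastic instance.

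### 3.2 A Best-of-Both-Worlds algorithm

We use the following result of Dann, Wei and Zimmert (2023, Section 4). Consider a linear bandit with a finite action set $\mathcal X\subset\mathbb R^d$ and losses in $[-1,1]$, and put $\Gamma=d\log|\mathcal X|$. A single algorithm has adversarial regret $O(\sqrt{\Gamma T}+\Gamma\log^2T)$, and regret $O(\Gamma\log T/\Delta)$ on stochastic instances with gap $\Delta$.

**Theorem 2.** *Let $m=\min(K,q)$. Under bandit feedback, a single algorithm guarantees*
$$R_T=O\big(K^2\sqrt{M^mT\log M}+K^3M^m\log M\log^2T\big)$$
*against adversarial books, and $R_T=O(K^4M^m\log M\log T/\Delta)$ on stochastic instances with gap $\Delta$.*

*Proof.* Encode a bid by the indicators of the values taken by its $K$ windows. By Theorem 1, the loss $-u/K$ is linear in these $d\le KM^m$ features. It can be computed from $(x,p)$, and $\log|B|\le K\log M$. Apply the quoted result and rescale by $K$. ∎

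### 3.3 Lower bounds

**Theorem 3.** *Let $M\ge10^3q^5$, and assume one of the following:*

- *(A) $1\le K\le q-1$, with accepted-offers feedback;*
- *(B) $K=q\ge3$, with bandit feedback.*

*There is a constant $\alpha_q>0$, depending only on $q$, with the following properties.*

*(i) For every $T$, there are a demand and costs for which every algorithm has, on some stochastic instance,*
$$R_T\ge\alpha_q\min\big\{\sqrt{M^KT},\,T^{2/3}\big\}.$$

*(ii) There are a demand, costs, and stochastic instances with arbitrarily small gap $\Delta$, on which every consistent algorithm has*
$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ge\alpha_q\frac{M^K}{\Delta}.$$

*The books in these instances contain at most $q$ offers.*

*Proof sketch.* The competitors offer a ladder of sizes $q,q-1,\dots$ at increasing prices $\beta_1<\beta_2<\cdots$. The principal then sells units until the first index $k$ with $b_k>\beta_k$, so a bid is a stopping rule. We make the profit a martingale along the ladder, which gives every bid the same expected utility. A small perturbation then makes one cell of bids profitable, and it cannot be detected from any other cell. In case (B), an extra cheap block creates one more threshold, which the price does not reveal. See Appendices A.2–A.4.

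Bound (i) also holds for adversarial books, by averaging over the sequence. Its first term is the minimum when $T\ge M^{3K}$. Since bandit feedback is weaker than accepted-offers feedback, cases (A) and (B) together cover every $K\le q$.

Hence, for $q\ge3$ and in the worst case over principals with at most $K$ units, the exponent $\min(K,q)$ of Theorem 2 is optimal in both worlds. With accepted-offers feedback, the exponent is still at least $\min(K,q-1)$.

Case (A) is informative even for $K=1$ and $q=2$. On a sufficiently fine grid, one block of size 2 forces regret of order at least $T^{2/3}$ with published accepted offers. The divisible auction allows $\tilde O(\sqrt T)$ under this feedback.

One could hope to avoid the factor $M^q$ by accepting a worse power of $T$. The next theorem shows that this cannot give polynomial constants.

**Theorem 4.** *Let $q=K+1$, $M\ge10^3q^5$, $1\le j\le K/2$ and $T\ge\binom Kj$. There are a demand and costs for which every algorithm with accepted-offers feedback has, on some stochastic instance,*
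$$R_T\ge\alpha\,K^{-3}\,2^{-j}\sqrt{\tbinom Kj\,T},$$
*where $\alpha>0$ is an absolute constant. Consequently, for no $\epsilon>0$ is a bound $\mathrm{poly}(K,M)\,T^{1-\epsilon}$ achievable for all block sizes.*

The proof is in Appendix A.5.

**Remark.** Potfer, Wan and Gruet (2026) minimize total payment, that is, volume times price, and require exact balance. Theorem 3(A) and Theorem 4 remain true under either change, because Lemma 1 below does.

### 3.4 Publishing paradoxically rejected blocks

Without blocks, the last two feedback models differ only in the offers tied at the clearing price. With blocks, they lead to very different regret.

**Theorem 5.** *Suppose that $T$ is known and that every book has at most $n$ distinct prices, where $n\ge1$ is known. (One may always take $n=M$.) With in-the-money feedback, there is an algorithm that guarantees*
$$R_T\le13\,nK^2\sqrt{T\log M}$$
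*against adversarial books, whatever the block sizes.*

*Proof sketch.* Add the competing offers one price level at a time, and write the utility as the sum of the resulting changes. Every bid affected by a level clears at or above that level, and therefore reveals it. Each change can thus be estimated with a small second moment, on average over the learner's bids. See Appendix A.6.

The hard instances of Theorems 3 and 4 have $n\le q$. On those same instances, this publication rule makes the regret bound polynomial in $q$ and logarithmic in $M$.

## 4 Conclusion

Best-of-Both-Worlds learning remains possible against indivisible offers, but its worst-case cost is governed by $M^{\min(K,q)}$. Publishing the accepted offers removes at most one factor $M$ from this quantity. Publishing all offers in the money removes the exponential dependence from the adversarial bound.

These results describe scaling. We have not optimized the condition $M\ge10^3q^5$ or the constant $\alpha_q$, and we draw no numerical conclusion for $q=25$. We also make no claim about running time. The exact exponent remains open for accepted-offers feedback with $K\ge q$, and for bandit feedback with $K\ge q=2$. Extending the upper bounds to binding transmission limits is also open.

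## A Appendix

We call the principal's units *own units*. An admissible selection with $k$ own units contains exactly the own units $1,\dots,k$.

In A.1 and A.6, costs are computed after lowering each own price by the same infinitesimal amount. A selection is then *optimal* if it minimizes (cost, price) lexicographically, and this minimum determines $(x,p)$.

### A.1 Proof of Theorem 1

Let $e$ be the first offer in the merit order at which the cumulative size is at least $D$. Let $G$ be the set of earlier offers, let $k$ be the number of own units in $G$, and let $r=D-|G|\in[1,|e|]$. We use two facts.

- Every admissible selection contains $e$ or a later offer. It therefore contains all divisible units of $G$, and its price is at least that of $e$.
- An initial segment of the merit order costs no more than any set of offers of at least the same volume.

If $r=|e|$, these facts show that $G\cup\{e\}$ is optimal.

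**Case 1: $e$ is own unit $k+1$.** The outcome is $(k+1,b_{k+1})$. This case occurs exactly when the competing volume priced strictly below $b_{k+1}$ equals $D-k-1$. Its contribution to $u$ is thus a function of $b_{k+1}$.

**Case 2: $e$ is a competing offer, of price $\beta$.** Let $W$ be the competing volume preceding $e$. The pair $(e,k)$ occurs exactly when
$$b_k\le\beta<b_{k+1}\quad\text{and}\quad1\le D-W-k\le|e|,$$
and it determines $r=D-W-k$. If $r=|e|$, the outcome is $(k,\beta)$.

Otherwise $e$ is a block and $r\le q-1$. We claim that, given $(e,k)$, the outcome depends only on $b_{k+1},\dots,b_{\min(k+r,K)}$.

Own units $1,\dots,k$ belong to every admissible selection and are never its last member. Their prices therefore only add a common constant to all costs. This proves the claim if $k+r\ge K$.

If $k+r<K$, let $F$ consist of the first $r$ divisible units after $e$. Then $G\cup F$ is admissible and ends no later than own unit $k+r$. An admissible selection $A$ that ends later contains $F$ and satisfies $|A\setminus F|\ge|G|$. Its cost and its price are therefore at least those of $G\cup F$. Such selections can be discarded, which proves the claim.

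The contribution of $(e,k)$ to $u$ is thus $\mathbb 1\{b_k\le\beta<b_{k+1}\}$ times a function of the at most $q-1$ bids following $b_k$. Summing the contributions of both cases proves the theorem. ∎

### A.2 Two families of books

*Rung $k$* is an offer of size $q+1-k$ at price $\beta_k$. It is a block, except for rung $q$, which is a divisible unit. For a book with rungs $1,\dots,\ell$, let $x_0$ be the largest $k\le\ell$ such that $b_i\le\beta_i$ for all $i\le k$.

**Lemma 1 (ladder).** *Let $D=q$, and let the book consist of rungs $1,\dots,\ell$, where $\ell\le q$ and*
$$\beta_1<\dots<\beta_\ell<(1+1/q)\beta_1.$$
*If $x_0<\ell$, the unique cheapest admissible selection $A^*$ consists of $x_0$ own units and rung $x_0+1$. It has volume exactly $D$, and it also uniquely minimizes volume times price.*

*Proof.* The selection $A^*$ is admissible because $b_{x_0+1}>\beta_{x_0+1}$. Let $A\neq A^*$ be admissible with $k$ own units, and put $i=\min(k,x_0)$. Apart from own units $1,\dots,i$, the selection $A^*$ costs at most $(q-i)\beta_{x_0+1}$.

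Suppose that $A$ contains a rung $j\le i$. This rung alone costs at least $(q-i+1)\beta_1>(q-i)\beta_\ell$, so $A$ is more expensive. Moreover $|A|\ge q+1$, so its volume times price exceeds $q\beta_\ell$.

If $k<x_0$, such a rung exists. Indeed $k<q$, so $A$ contains some rung $j$, and admissibility gives $\beta_j<b_{k+1}\le\beta_{k+1}$.

In the remaining case, $k\ge x_0$ and $A$ contains no rung $j\le x_0$. Then $A\setminus A^*$ is nonempty, and all its offers are priced strictly above $\beta_{x_0+1}$. Since $|A|\ge q$, both objectives are strictly larger for $A$. ∎

**Scales.** Fix an even integer $L\ge2$ with $220q^5L\le M$. In the constructions, prices and costs are measured in *ticks*, where one tick equals
$$\frac{q-1}{M}\Big\lfloor\frac{M}{220q^5L}\Big\rfloor\in\Big[\frac{q-1}{440q^5L},\frac1{220q^4L}\Big].$$
Positive multiples of $1/(q-1)$ tick lie on the price grid, as long as they do not exceed the price 1. Put
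$$\Lambda=2qL,\qquad\sigma=10q\Lambda,\qquad\lambda=20q\sigma.$$
All prices and costs constructed below are positive and at most $11q^2\sigma=220q^4L$ ticks. They therefore lie in $(0,1]$.

**Lemma 2 (hidden threshold).** *Let $K=q\ge3$ and $D=2q-1$. Let the book consist of rungs $1,\dots,q-1$ and a block $H$ of size $q-1$ at price $\gamma$. Put $\theta=q\beta_1-(q-1)\gamma$, and assume*
$$2\sigma<\lambda-\beta_1<4\sigma,\qquad\lambda\le\beta_2<\dots<\beta_{q-1}\le\lambda+\sigma,\qquad3q\sigma\le\theta-\lambda\le7q\sigma.$$
*Then*
$$(x,p)=\begin{cases}(x_0,\ \beta_{x_0+1})&\text{if }x_0\le q-2,\\ (q-1,\ \max(b_{q-1},\beta_1))&\text{if }x_0=q-1\text{ and }b_q>\theta,\\ (q,\ \max(b_q,\gamma))&\text{if }x_0=q-1\text{ and }b_q\le\theta.\end{cases}$$

*Proof.* The assumptions give $0<\gamma<\beta_1$ and the price condition of Lemma 1. Put
$$S_k=\sum_{i\le k}(b_i-\lambda),\qquad\kappa=q(\lambda-\beta_1)\in(2q\sigma,4q\sigma).$$
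For a selection $A$ with $k$ own units, let $\xi(A)=\mathrm{cost}(A)-\lambda D$. This is the sum of the following terms:

- $S_k+\lambda(|A|-D)$;
- $-\kappa$, if $A$ contains rung 1;
- $-\kappa-(\theta-\lambda)$, if $A$ contains $H$;
- a number in $[0,q\sigma]$ for each other rung in $A$.

The two negative terms total less than $15q\sigma<\lambda$ in absolute value. Hence $\xi(A)\ge S_k$ whenever $|A|>D$.

*Case $x_0=0$.* The block $H$ and rung 1 are strictly the cheapest offers, and they meet the demand exactly.

*Case $1\le x_0\le q-2$.* We have $b_i\le\lambda+\sigma$ for $i\le x_0$, and $b_i>\lambda$ for $i>x_0$. Thus $S_k\ge S_{x_0}-q\sigma$ for all $k$, and every admissible selection without $H$ has $\xi\ge S_{x_0}-\kappa-q\sigma$.

The selection made of $x_0$ own units, $H$ and rung $x_0+1$ is admissible, and it has $\xi\le S_{x_0}-\kappa-2q\sigma$. So the optimum contains $H$. Removing $H$ leaves an admissible selection for the ladder with demand $q$, and Lemma 1 identifies the optimum.

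*Case $x_0=q-1$.* Put $\xi^*=S_{q-1}-\kappa$. The cheapest selection with $q$ own units adds only $H$. It is admissible and has $\xi=\xi^*+b_q-\theta$. The selection $A'$ made of $q-1$ own units and rung 1 has $\xi=\xi^*$, and it is admissible when $b_q>\theta$.

Since ties favour the principal, it remains to show that $\xi(A)>\xi^*$ for every admissible $A\ne A'$ with $k\le q-1$ own units. We have $S_k\ge S_{q-1}-q\sigma>\xi^*$. This settles the cases where $|A|>D$, or where $A$ contains neither $H$ nor rung 1.

Suppose therefore that $|A|=D$. Every rung in $A$ has index at most $k$: this follows from admissibility if $k\le q-2$, and is trivial if $k=q-1$. Each rung in $A$ thus has size at least $q+1-k$.

If $H\in A$, the rungs of $A$ must total $q-k\ge1$, which is impossible. If $A$ contains rung 1 but not $H$, its other rungs must total $q-1-k$. This forces $k=q-1$ and $A=A'$. ∎

### A.3 The hard distributions

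In A.3 and A.4, the symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants depending only on $q$, and refer to the original price units. In particular, $L$ ticks $\asymp1$. In case (A) we may replace $q$ by $K+1$, and we do so.

For a finitely supported signed measure $\mu$ on books, write $U_\mu(\mathbf b)=\int u(\mathbf b,\omega)\,d\mu$. Once a bid is fixed, $\mu(o)$ denotes the mass of the books that produce the observation $o$. Let
$$Y=\{1-L,3-L,\dots,L-1\},\qquad Z=\{3-L,5-L,\dots,1\}^K,\qquad N=|Z|=(L/2)^K.$$

**Proposition 1.** *Let $L\ge4$. In each of the cases (A) and (B), there are a demand, costs and a law $\mu_0$ with the following property. For each $z\in Z$ there are a signed measure $\nu_z$ of total mass zero, a cell $B_z\subset B$, a bid $\mathbf b^z\in B_z$ and a book $\omega_z$. The cells are disjoint, and:*

- *(P1) $U_{\mu_0}\le0$ on $B$, and $U_{\mu_0}(\mathbf b^z)=0$.*
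- *(P2) $|\nu_z|\lesssim N\mu_0$ pointwise, and $U_{\nu_z}(\mathbf b^z)\asymp1$.*
- *(P3) If $\mathbf b\notin B_z$, then $\nu_z(o)=0$ for all $o$, and hence $U_{\nu_z}(\mathbf b)=0$. If $\mathbf b\in B_z$, then $\sum_o\nu_z(o)^2/\mu_0(o)\lesssim1$.*
- *(P4) Let $\mathbf b\in B_z\setminus\{\mathbf b^z\}$. Either $U_{\mu_0}(\mathbf b)<0$, or $\mathbf b$ earns the same as $\mathbf b^z$ on the support of $\mu_0$ and $u(\mathbf b^z,\omega_z)-u(\mathbf b,\omega_z)\gtrsim1$.*

*Proof.* **Step 1: a martingale.** Set $\beta_k=a_k+y_k$, where
$$a_1=\lambda-3\sigma,\qquad a_k=\lambda+10\Lambda(k-1)\quad(k\ge2).$$
Take the costs $c_k=\lambda+10\Lambda(2k-1)$, for which $c_1+\dots+c_k=ka_{k+1}$. Selling $k$ units at price $\beta_{k+1}$ then earns $ky_{k+1}$.

Draw $y_1$ uniformly from $Y$. Given $y_1,\dots,y_k$, set $y_{k+1}=\Lambda\,\mathrm{sgn}(y_k)$ with probability $\frac{(k-1)|y_k|}{k\Lambda}$. Otherwise draw $y_{k+1}$ uniformly from $Y$. Then
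$$\mathbb E[\,ky_{k+1}\mid y_1,\dots,y_k\,]=(k-1)y_k.\tag{1}$$
From a point of $Y$, the jump probability is at most $1/(2q)$. Hence, for $\ell\le q$,
$$\mathbb P\big((y_1,\dots,y_\ell)=y\big)\ge\tfrac12L^{-\ell}\qquad\text{for all }y\in Y^\ell.\tag{2}$$

Let $[v]$ denote the unit mass at $v$, and put
$$\phi_z=\bigotimes_{k=1}^K\big([z_k]-[z_k-2]\big).$$
The $\phi_z$-mass of the orthant $\{y:y_k\ge t_k\text{ for all }k\}$ is 1 if $z_k-2<t_k\le z_k$ for all $k$, and 0 otherwise.

**Step 2: case (A).** Take $D=q$ and rungs $1,\dots,q$, and let $\mu_0$ be the law just defined. By Lemma 1, $x=x_0$ and the observation is equivalent to $(x,y_{x+1})$. The utility is
$$u=xy_{x+1}=\sum_{k=1}^K\mathbb 1\{x\ge k\}\big(ky_{k+1}-(k-1)y_k\big).$$
The event $\{x\ge k\}$ is determined by $y_1,\dots,y_k$. So (1) gives
$$U_{\mu_0}(\mathbf b)=0\qquad\text{for every }\mathbf b\in B.\tag{3}$$
This proves (P1). Note that (2) and (3) also hold for $L=2$.

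Let $B_z=\{\mathbf b:z_k-2<b_k-a_k\le z_k\text{ for all }k\}$, and let $\mathbf b^z$ be its coordinatewise lowest bid. Let $\nu_z=\phi_z\otimes\chi$, where $\chi(y)=\mathrm{sgn}(y)/L$ for $y\in Y$ is the factor for the coordinate $y_{K+1}$.

An observation with $x<K$ does not involve $y_{K+1}$, so its $\nu_z$-mass is zero. For $y\in Y$, the observation $(K,y)$ has $\nu_z$-mass $\mathbb 1\{\mathbf b\in B_z\}\,\mathrm{sgn}(y)/L$. If $\mathbf b\in B_z$, its $\mu_0$-mass is at least $2^{-K-1}/L$, by (2) and $z_k\le1$. This proves (P3).

We also obtain $U_{\nu_z}(\mathbf b^z)=KL/2$ ticks, and (2) gives $|\nu_z|\le2L^K\mu_0$. This proves (P2).

All bids in $B_z$ have the same outcome on the support of $\mu_0$. Let $\omega_z$ have $\beta_k=b^z_k$ for $k\le K$, and $y_{K+1}=\Lambda$. Against this book, $\mathbf b^z$ earns $K\Lambda\ge2qL$ ticks. Every other bid in $B_z$ stops earlier and earns at most $qL$ ticks. This proves (P4).

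**Step 3: the law in case (B).** We use the books of Lemma 2, parametrized by the rung prices and $\theta$. When these are integers in ticks, $\gamma=(q\beta_1-\theta)/(q-1)$ lies on the grid. Put
$$a'=a_{q-1}+3\Lambda,\qquad a''=a'+6q\sigma,\qquad\theta_0=\lambda+3q\sigma,\qquad C=2q^2\sigma\ge1000qL.$$
Keep $c_1,\dots,c_{q-2}$, and set $c_{q-1}=c_q=a'+C$.

Draw $y_1,\dots,y_{q-2}$ as in Step 1, and let $y'$ be the next value of that chain. Then toss an independent fair coin.

- On tails, set $y_{q-1}=2y'-3\Lambda$ and $\theta=\theta_0$.
- On heads, draw a pair $(V,\theta)$ independently of the chain, and set $y_{q-1}=3\Lambda+V$. Here $V$ is uniform on $Y$, and $\theta\in\{\theta_0\}\cup(a''+Y)$.

The hypotheses of Lemma 2 hold. Equation (1) remains valid for $k\le q-2$, because $y_{q-1}$ and $y'$ have the same conditional mean.

It remains to specify the law of $(V,\theta)$ on heads. Define
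$$d(v,w)=2C+qw-(q-1)v,\qquad\rho(v,w)=\frac{C+(q-2)(L-1)/2-qv/2}{d(v,w)}.$$
For $v,w\in Y$, we require
$$\mathbb P(V\ge v,\ \theta\ge a''+w)=Q(v,w):=\frac{L+1-v}{2L}\,\rho(v,w).$$
Since $Q(L+1,w)=0$, this means that $\mathbb P(\theta\ge a''+w\mid V=v)$ equals
$$h(v,w):=L\big(Q(v,w)-Q(v+2,w)\big)=\frac12\int_v^{v+2}\big(\rho(t,w)-(L+1-t)\,\partial_v\rho(t,w)\big)\,dt.$$
For real $|v|,|w|\le L+1$, the bound $C\ge1000qL$ gives
$$0.49\le\rho\le0.51,\qquad|\partial_v\rho|\le\frac qC,\qquad\partial_w\rho\le-\frac{0.24\,q}C,\qquad|\partial_v\partial_w\rho|\le\frac{q^2}{C^2}.$$
Hence $0.4\le h\le0.6$ and $\partial_wh\le-q/(5C)$. So $h(v,\cdot)$ defines a law in which each point of $a''+Y$ has mass at least $2q/(5C)=1/(100q^3L)$. The remaining mass is placed at $\theta_0$.

This defines $\mu_0$. In the coordinates $(y_1,\dots,y_{q-2},V,\theta-a'')$, it gives mass $\gtrsim L^{-q}$ to each point of $Y^q$.

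**Step 4: expected utility in case (B).** Put $\bar x=\min(x,q-2)$. By Lemma 2, $u=\bar xy_{\bar x+1}+g$, where
$$g=\mathbb 1\{x\ge q-1\}\big(xp-(q-2)\beta_{q-1}-(x-q+2)(a'+C)\big).$$
The first term has mean zero, as in Step 2.

If $x=q-1$, then $p\le\beta_{q-1}$, so $g<0$. If $x=q$ and $p\le\theta_0$, then $g\le3q^2\sigma-2C<0$. Thus $g\le0$ on tails. Also $g\le0$ on heads, unless
$$b_{q-1}\le a'+L-1\quad\text{and}\quad\theta_0<b_q\le a''+L-1.$$
For such a bid, round $b_{q-1}$ and $b_q$ up to the nearest values $a'+v$ and $a''+w$ with $v,w\in Y$. On heads, this preserves the allocation and does not lower the price.

Consider the rounded bid. It has $g=0$ on tails. Conditionally on heads and on $x\ge q-2$, the mean of $g$ is
$$\mathbb E\big[\mathbb 1\{V\ge v\}\big((q-1)v-(q-2)V-C\big)\big]+Q(v,w)\,d(v,w)=0.$$
Here we used $\mathbb P(V\ge v)=(L+1-v)/(2L)$ and $\mathbb E[V\mid V\ge v]=(v+L-1)/2$. So $U_{\mu_0}\le0$ on $B$, with equality at every rounded bid.

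**Step 5: the cells in case (B).** Define $B_z$ as in Step 2, with centres $a_1,\dots,a_{q-2},a',a''$. Let $\mathbf b^z$ be the bid of $B_z$ that is lowest in its first $q-2$ coordinates and highest in its last two. It is a rounded bid, so (P1) holds.

Let $\nu_z=\phi_z$, in the coordinates of Step 3. Observations with $x\le q-2$ do not involve $\theta$, so their $\nu_z$-mass is zero. If $b_{q-1}\le a'+1-L$, the outcome does not depend on $V$ on the support of $\nu_z$, so every observation has mass zero.

Otherwise, the only remaining observations are $(q,b_q)$ and $(q-1,b_{q-1})$. Their $\nu_z$-masses are $\mathbb 1\{\mathbf b\in B_z\}$ and $-\mathbb 1\{\mathbf b\in B_z\}$. For $\mathbf b\in B_z$, both have $\mu_0$-mass at least $0.4\cdot2^{-q-1}$, by (2), $z_k\le1$ and $0.4\le h\le0.6$. This proves (P3).

We also obtain $U_{\nu_z}(\mathbf b^z)=d(z_{q-1},z_q)$ ticks, which is $\asymp1$. Together with the last sentence of Step 3, this proves (P2).

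Finally, consider bids within $B_z$. The first $q-2$ coordinates do not affect the outcome on the support of $\mu_0$. Lowering either of the last two strictly lowers $U_{\mu_0}$.

Let $\omega_z$ have $\beta_k=b_k^z$ for $k\le q-2$, and $y_{q-1}=\Lambda$. Choose any grid price $\gamma$ allowed by Lemma 2. One exists, because a grid step in $\gamma$ moves $\theta$ by at most one tick. Against $\omega_z$, the bid $\mathbf b^z$ earns $(q-2)\Lambda\ge2qL$ ticks. A bid of $B_z$ that differs from it in the first $q-2$ coordinates earns at most $qL$ ticks. This proves (P4). ∎

### A.4 Proof of Theorem 3

Let $T_z$ be the number of rounds with $\mathbf b^t\in B_z$. We use the chain rule for relative entropy and the bound $\mathrm{KL}(P,P')\le\sum_o(P(o)-P'(o))^2/P'(o)$.

**Part (i).** Let $L$ be the largest even integer not exceeding $\min\{M/(220q^5),\,4T^{1/(3K)}\}$. Then
$$L\ge4,\qquad N\ge2,\qquad N\asymp\min\{M^K,T^{1/3}\}.$$
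Put $\mu_z=\mu_0+\delta\nu_z$ with $\delta=\epsilon\sqrt{N/T}$, where $\epsilon>0$ is small in terms of $q$. Since $\delta\lesssim\epsilon/N$, (P2) shows that $\mu_z$ is a law and that $\mu_z\ge\mu_0/2$.

Choose $z$ with $\mathbb E_{\mu_0}T_z\le T/N$. By (P3), the relative entropy between the laws of the history under $\mu_0$ and under $\mu_z$ is $\lesssim\delta^2T/N=\epsilon^2$. For small $\epsilon$, Pinsker's inequality gives
$$\mathbb E_{\mu_z}T_z\le T/N+T/4\le3T/4.$$
Under $\mu_z$, bids outside $B_z$ have mean utility at most zero, while $\mathbf b^z$ has mean utility $\gtrsim\delta$. Therefore
$$R_T\gtrsim\delta T\asymp\sqrt{NT}\asymp\min\{\sqrt{M^KT},\,T^{2/3}\}.$$

**Part (ii).** Take $L$ as large as allowed, so that $N\ge2$ and $N\asymp M^K$. Fix $z\in Z$ and let
$$\mu=(1-\epsilon\delta)(\mu_0+\delta\nu_z)+\epsilon\delta\,[\omega_z].$$
Here $\epsilon>0$ is small in terms of $q$, and $\delta>0$ is then taken sufficiently small.

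Under $\mu$, every other bid is worse than $\mathbf b^z$ by $\gtrsim\delta$. For bids outside $B_z$, this follows from (P1)–(P3), since $\omega_z$ changes differences of mean utility by at most $2K\epsilon\delta$. For bids in $B_z$, it follows from (P4): the gap either tends to a positive limit as $\delta\to0$, or is $\gtrsim\epsilon\delta$. The bids $\mathbf b^{z'}$ with $z'\ne z$ have gap $\lesssim\delta$. So $\mu$ has a unique optimal bid, and its gap is $\Delta\asymp\delta$.

For $z'\ne z$, let $\mu'=\mu+C_q\delta\nu_{z'}$, where $C_q$ is a large constant. For small $\delta$, this is a law with $\mu'\ge\mu_0/4$. By (P2) and (P3), every bid outside $B_{z'}$ is strictly suboptimal under $\mu'$. Consistency therefore gives
$$\mathbb P_\mu(T_{z'}\ge T/2)+\mathbb P_{\mu'}(T_{z'}<T/2)\le T^{-1+o(1)}.$$
By the Bretagnolle–Huber inequality, the left side is at least $\frac12e^{-\mathrm{KL}}$, where $\mathrm{KL}$ is the relative entropy between the two laws of the history. By (P3), $\mathrm{KL}\lesssim\delta^2\,\mathbb E_\mu T_{z'}$. Hence
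$$\liminf_{T\to\infty}\frac{\mathbb E_\mu T_{z'}}{\log T}\gtrsim\delta^{-2}.$$
Each round in $B_{z'}$ costs $\gtrsim\delta$ under $\mu$. Summing over the $N-1$ cells with $z'\ne z$ gives $\liminf R_T/\log T\gtrsim N/\delta\asymp M^K/\Delta$. ∎

### A.5 Proof of Theorem 4

Use the law $\mu_0$ of case (A) with $L=2$, so that $Y=\{-1,1\}$. Let $J=\binom Kj\ge2$ and $\delta=\frac16\sqrt{J/T}$. For each $S\subset\{1,\dots,K\}$ of size $j$, define
$$\mu_S(y)=\mu_0(y)+\delta\,2^{-K-1}y_{K+1}\prod_{k\in S}y_k\qquad(y\in Y^{K+1}),$$
and let $\mu_S=\mu_0$ elsewhere. By (2), $\mu_S$ is a law and $\mu_S\ge\mu_0/2$.

Observations with $x<K$ do not involve $y_{K+1}$, so their probabilities are unchanged. If $b_k>a_k+1$ for some $k$, then $x<K$ on $Y^{K+1}$. The law of the observation is then unchanged, and the mean utility is zero.

For any other bid, put $I=\{k:b_k>a_k-1\}$. For $y=\pm1$, the observation $(K,y)$ has $\mu_0$-probability at least $2^{-|I|-2}$. Under $\mu_S$, this probability changes by $\delta y\,2^{-|I|-1}\mathbb 1\{S\subseteq I\}$. This has two consequences.

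- By (3), the mean utility is $\delta K2^{-|I|}\mathbb 1\{S\subseteq I\}$ ticks. So every bid, except those with $I=S$, loses at least $\delta K2^{-j-1}$ ticks.
- The relative entropy of one round is at most $4\delta^22^{-|I|}\mathbb 1\{S\subseteq I\}$. Its sum over all $S$ is at most $4\delta^2$.

Let $T_S$ count the rounds with $I=S$. Pinsker's and Jensen's inequalities give
$$\frac1J\sum_S\mathbb E_{\mu_S}T_S\le\frac TJ+T\sqrt{\frac{2\delta^2T}{J}}\le\frac{3T}4.$$
So for some $S$, the regret is at least $\delta KT2^{-j-3}$ ticks. One tick is at least $K/(880(K+1)^5)$, which proves the bound.

For the last assertion, fix $j$, take $M=10^3q^5$ and $T=\binom Kj$, and let $K\to\infty$. We have shown that $R_T/T\ge\alpha2^{-j}K^{-3}$. A bound $\mathrm{poly}(K,M)\,T^{1-\epsilon}$ would give $R_T/T=O(K^{a-j\epsilon})$, with $a$ independent of $j$. This is a contradiction once $j\epsilon>a+3$. ∎

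### A.6 Proof of Theorem 5

In this section, a list of competing offers may have total size below $D$.

**Lemma 3.** *If an optimal selection contains no competing offer priced above $\tau$, then deleting all such offers leaves $(x,p)$ unchanged.*

*Proof.* That selection remains admissible after the deletion. Conversely, take an admissible selection of the reduced market, with $j$ own units priced above $\tau$. Replace these by the first $j$ divisible units priced above $\tau$ in the full merit order. The result is admissible in the full market, and neither its cost nor its price has increased. The two lexicographic minima are therefore equal. ∎

Let $\tau_1<\tau_2<\cdots$ be the distinct prices of a book $\omega$. Let $\omega_{(i)}$ consist of its offers priced at most $\tau_i$, with $\omega_{(0)}$ empty. Let $u_i(\mathbf b)$ be the utility against $\omega_{(i)}$, or zero if no admissible selection exists. Define
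$$O_i=\{\mathbf b:\text{against }\omega_{(i)},\text{ there is no admissible selection or the price is at least }\tau_i\}.$$
For $0\le k\le K$, let $\psi^k$ be the bid with $k$ units at price $1/M$ and the others at price 1. These bids are a variant of the test profiles of Potfer, Wan and Gruet (2026).

**Lemma 4.**

- *(a) If $\mathbf b\in O_i$, then the price for $\mathbf b$ against $\omega$ is at least $\tau_i$.*
- *(b) If $\mathbf b\notin O_i$, then $u_i(\mathbf b)=u_{i-1}(\mathbf b)$.*
- *(c) If $O_i$ contains none of the bids $\psi^k$, then $u_i=u_{i-1}$ on $B$.*

*Proof.* If the price against $\omega$ is below $\tau_i$, Lemma 3 shows that the price against $\omega_{(i)}$ is the same. This proves (a). Part (b) is Lemma 3 applied to $\omega_{(i)}$.

For (c), we work against $\omega_{(i)}$. Admissible selections exist, since their existence does not depend on the bid. Let $A$ be optimal for a bid $\mathbf b$, with $k$ own units and competing part $E$. By Lemma 3, it suffices to find an optimal selection with no competing offer priced $\tau_i$. So suppose that $E$ contains such an offer. Then $b_{k+1}>\tau_i$.

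The set $E$, together with $k$ own units, is admissible for $\psi^k$. An optimal selection for $\psi^k$ has price below $\tau_i$. It therefore has at most $k$ own units, and exactly $k$ if its competing part $E'$ is nonempty. In either case,
$$k+|E'|\ge D\qquad\text{and}\qquad\mathrm{cost}(E')\le\mathrm{cost}(E).$$

Return to the bid $\mathbf b$, and let $A'$ consist of $E'$ and the first $k$ own units. Its cost and its price are at most those of $A$.

Suppose that $A'$ is not admissible. Own unit $k+1$, if it exists, follows all members of $A'$. No omitted competing divisible unit precedes a member of $E'$. So every skipped divisible unit is a competing unit that follows $E'$ and precedes own unit $k$.

Now replace the divisible units of $A'$ by the same number of earliest divisible units in the merit order. The result is admissible, and it exchanges some own units for strictly cheaper competing units. This contradicts the optimality of $A$.

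Hence $A'$ is admissible and optimal, and it has no competing offer priced $\tau_i$. ∎

**The algorithm.** If $T<K^2\log M$, the trivial bound $R_T\le2KT$ proves the theorem. Otherwise put
$$\eta=\frac1{10nK}\sqrt{\frac{\log M}T},\qquad\varepsilon=5\eta nK^2\le\frac12.$$
In round $t$, let $w_t$ be the distribution on $B$ proportional to $\exp(\eta\sum_{s<t}\hat u_s)$. Draw $\mathbf b^t$ from
$$P_t=(1-\varepsilon)w_t+\varepsilon\,\mathrm{Unif}\{\psi^0,\dots,\psi^K\}.$$
With $u_i$ and $O_i$ taken for the book $\omega^t$, set
$$\hat u_t(\mathbf b)=u_0(\mathbf b)+\sum_{i:\ \mathbf b^t\in O_i}\frac{u_i(\mathbf b)-u_{i-1}(\mathbf b)}{P_t(O_i)}.$$
By Lemma 4(a), the sum involves only published price levels, so the principal can compute it. The estimator is unbiased, by Lemma 4(b) and telescoping.

By Lemma 4(c), every nonzero term has $P_t(O_i)\ge\varepsilon/(K+1)$. Therefore
$$|\hat u_t|\le K+\frac{2nK(K+1)}\varepsilon\le\frac{5nK^2}\varepsilon=\frac1\eta.$$
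By the Cauchy–Schwarz inequality, Lemma 4(b) and $w_t\le2P_t$, we have, conditionally on the past,
$$\mathbb E\sum_{\mathbf b}w_t(\mathbf b)\hat u_t(\mathbf b)^2\le(n+1)\Big(K^2+4K^2\sum_{i:\,O_i\neq\emptyset}\frac{w_t(O_i)}{P_t(O_i)}\Big)\le18n^2K^2.$$
The standard analysis of exponential weights, using $e^s\le1+s+s^2$ for $s\le1$, now gives
$$R_T\le\frac{K\log M}\eta+18\eta n^2K^2T+2K\varepsilon T\le13\,nK^2\sqrt{T\log M}.\qquad∎$$
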